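# Tight Convergence Rates of Decentralized Gradient Descent Ascent for Finite-Sum Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent ascent with gradient tracking is a standard method for decentralized nonconvex-strongly-concave minimax problems. For its variance-reduced version DSGDA, Gao gave the communication complexity $O(\frac{\kappa^3}{(1-\lambda)^2\epsilon^2})$. We show that the coefficient can be improved to its square root and no further: with the best constant step sizes, the worst-case complexity is $\Theta(\frac{\kappa^{3/2}}{(1-\lambda)\epsilon^2})$. We then determine how much a different communication scheme can help, within a family that contains gradient tracking, EXTRA, exact diffusion and their multi-round versions. On line and ring graphs, the optimal coefficient over the whole family is $\Theta(\kappa^{3/2}+\kappa/\sqrt{1-\lambda})$. DSGDA cannot attain it even with the best polynomial gossip, which gives $\Theta(\kappa^{3/2}+\kappa^{5/4}/\sqrt{1-\lambda})$. The upper and lower bounds match up to absolute constants.

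## 1 Introduction

We study $K\ge2$ workers, each holding $n$ samples, that jointly solve

$$
\min_{x}\max_{y}F(x,y)=\frac1K\sum_{k=1}^K f^{(k)}(x,y),\qquad f^{(k)}=\frac1n\sum_{i=1}^n f_i^{(k)}. \tag{1.1}
$$

The losses are $L$-smooth and may be nonconvex in $x$. Each $f^{(k)}$ is $\mu$-strongly concave in $y$, and $\kappa=L/\mu$. AUC maximization and distributionally robust learning are typical examples.

Gao [1] proposed DSGDA for this problem and bounded its communication by $O(\kappa^3(1-\lambda)^{-2}\epsilon^{-2})$, where $1-\lambda$ is the spectral gap. Read literally, the step sizes in [1] give the coefficient $\kappa^3+\kappa^2(1-\lambda)^{-2}$. Later work changed the way in which the workers communicate. DREAM [2] runs several gossip rounds per iteration and needs $O(\kappa^2(1-\lambda)^{-1/2}\epsilon^{-2}\log K)$ rounds. DAMA [3] also allows EXTRA or exact diffusion in place of gradient tracking. These results are upper bounds, so they do not tell us which differences come from the methods and which come from the proofs.

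We resolve this question for the methods in Table 1. Our contributions are as follows.

- We find the exact worst-case rate of DSGDA. Its coefficient is the square root of the one stated in [1].
- We prove an upper bound and a lower bound for a general family of schemes. They express the cost of the network through three stability margins of the scheme.
- We find the optimal communication complexity over this family and a scheme that attains it. This improves on the bound of DREAM, and it separates gradient tracking from EXTRA by a factor as large as $\kappa^{1/4}$ when both use the best polynomial gossip.

| Method | Earlier bound | This paper |
|---|---|---|
| DSGDA, worst matrix with gap $1-\lambda$ | $O(\kappa^3/(1-\lambda)^2)$ [1] | $\Theta(\kappa^{3/2}/(1-\lambda))$ |
| DSGDA, $W\succeq0$ | $O(\kappa^3/\delta^2)$ [1] | $\Theta(\kappa^{3/2}+\kappa/\delta)$ |
| Gradient tracking, multi-round gossip | $O(\kappa^2\log K/\sqrt\delta)$ [2] | $\Theta(\kappa^{3/2}+\kappa^{5/4}/\sqrt\delta)$ for DSGDA |
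| EXTRA, exact diffusion | see Section 2.2 | $\Theta(\kappa^{3/2}+\kappa/\sqrt\delta+1/\delta)$ |
| Best scheme in the family | – | $\Theta(\kappa^{3/2}+\kappa/\sqrt\delta)$ |

**Table 1.** Communication rounds in units of $L\Delta/\epsilon^2$. Here $\Delta$ bounds the initial primal gap, $W$ is the mixing matrix, and $\delta=1-\lambda_2(W)$. The upper bounds hold on every graph. The last four lower bounds hold on rings of every size. Corollary 1 gives the precise statements.

## 2 Related Work

### 2.1 Minimax Optimization

Lin, Jin and Jordan [4] proved the rate $O(\kappa^2\epsilon^{-2})$ for gradient descent ascent. Li et al. [5] showed that a step-size ratio of order $\kappa$ is necessary, and Case 2 of our lower bound is a version of their obstruction. Ha [6] obtained tight bounds under the weaker Polyak–Łojasiewicz condition, where the optimal ratio is $\kappa^2$. Lower bounds that start the iteration on an eigenvector appear in [7]. Our upper bound uses the velocity of the iterates as an energy. This is Krasovskii's method, which was applied to convex-concave dynamics in [8].

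On a single machine, accelerated methods attain $\tilde O(\sqrt\kappa\epsilon^{-2})$ [9], and the finite-sum oracle complexity is known up to logarithms [10]. Our lower bounds concern descent ascent with constant step sizes and do not apply to such methods.

### 2.2 Decentralized Optimization

EXTRA [11], exact diffusion [12] and gradient tracking were analyzed in a common framework in [13], which [3] extended to minimax problems. The finite-sum sample bounds of [2, 3] scale as $\kappa^2$. For example, [3] obtains $O(\kappa^2\sqrt{n/K}(1-\lambda)^{-3/2}\epsilon^{-2})$ for EXTRA with the PAGE estimator.

For convex minimization, gradient tracking has been studied through dissipativity [14], and exact strongly convex rates are given in [15]. A two-worker matrix with an eigenvalue near $-1$ is used in [16] to bound steady-state noise from below. We take Chebyshev gossip from [17]. We know of no published matching bounds for the methods in Table 1 on problem (1.1).

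## 3 Decentralized Stochastic Gradient Descent Ascent Methods

### 3.1 Problem Setup

**Assumption 1.** The mixing matrix $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_K>-1$.

We write $\delta=1-\lambda_2$ and $\lambda=\max_{j\ge2}|\lambda_j|$.

**Assumption 2.** Every $\nabla f_i^{(k)}$ is $L$-Lipschitz, and every $f^{(k)}(x,\cdot)$ is $\mu$-strongly concave. The function $\Phi(x)=\max_yF(x,y)$ satisfies $\Phi(x_0)-\inf\Phi\le\Delta$.

Let $y^*(x)$ be the maximizer. By [4, Lemma 4.3], $\Phi$ is $2\kappa L$-smooth and $\nabla\Phi(x)=\nabla_xF(x,y^*(x))$.

Put $z=(x,y)$. For a stack $Z=(X,Y)=(z^{(k)})_k$, we use the norm $\|Z\|^2=\frac1K\sum_k\|z^{(k)}\|^2$ and its inner product. A bar denotes the average over workers, and $\tilde Z=Z-\bar Z$. We call $Z$ *consensual* if $\tilde Z=0$. The signed gradients are $G_i^{(k)}=(\nabla_xf_i^{(k)},-\nabla_yf_i^{(k)})$, their local mean is $G^{(k)}$, and $G(Z)=(G^{(k)}(z^{(k)}))_k$.

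As in [1], the goal is

$$
\frac1T\sum_{t=0}^{T-1}\Psi_t\le\epsilon^2,\qquad \Psi_t=\mathbb E\|\nabla\Phi(\bar x_t)\|^2+L^2\,\mathbb E\|\bar y_t-y^*(\bar x_t)\|^2. \tag{3.1}
$$

### 3.2 Method

Each worker forms the ZeroSARAH estimator [18] $g_t=(v_t,-u_t)$ of its signed gradient. Omitting the worker index, $g_0=\frac1{s_0}\sum_{i\in S_0}G_i(z_0)$ and

$$
g_t=(1-\rho)g_{t-1}+\frac1s\sum_{i\in S_t}\Big[G_i(z_t)-G_i(z_{t-1})+\rho\big(G_i(z_{t-1})-h_{i,t-1}\big)\Big]+\frac\rho n\sum_{i=1}^nh_{i,t-1}. \tag{3.2}
$$

The table starts at zero. We set $h_{i,t}=G_i(z_t)$ for $i\in S_t$ and leave the other entries unchanged. The batches are uniform subsets of size $s_0$ for $t=0$ and size $s$ afterwards, independent across workers and iterations.

Let $\Gamma$ multiply the $x$-block by $\alpha>0$ and the $y$-block by $\beta>0$. With $W_\eta=(1-\eta)I+\eta W$ and $c_{-1}=g_{-1}=0$, DSGDA is

$$
c_t=Wc_{t-1}+g_t-g_{t-1},\qquad Z_{t+1}=W_\eta Z_t-\Gamma c_t .
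$$

In the notation of [1], $\alpha=\eta\gamma_1$ and $\beta=\eta\gamma_2$. Eliminating $c_t$ and writing $d_t=Z_t-Z_{t-1}$ gives a special case of

$$
d_{t+1}=(I-M)d_t-NZ_t-\Gamma A(g_t-g_{t-1}),\qquad d_0=0,\quad g_{-1}=0,\quad z_0^{(k)}=z_0. \tag{3.3}
$$

This is the unified recursion of [3, 13] with its dual variable eliminated.

| Scheme | $I-M$ | $N$ | $A$ |
|---|---|---|---|
| DSGDA | $WW_\eta$ | $\eta(I-W)^2$ | $I$ |
| Adapt-then-combine tracking | $W^2$ | $(I-W)^2$ | $W^2$ |
| EXTRA | $W_{1/2}$ | $I-W_{1/2}$ | $I$ |
| Exact diffusion | $W_{1/2}$ | $I-W_{1/2}$ | $W_{1/2}$ |

**Definition 1.** A *scheme* is a triple of commuting symmetric matrices such that
$$M\mathbf 1=N\mathbf 1=0,\quad A\mathbf 1=\mathbf 1,\quad 0\preceq M\preceq2I,\quad 0\preceq N\preceq4I,\quad \|A\|\le1.$$
It has *degree* $\ell\ge1$ if all three are polynomials of degree at most $\ell$ in $W$. One iteration is then charged $\ell$ communication rounds.

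The bounds on $M$ and $N$ are necessary for (3.3) to be stable when the gradients vanish. Take a common orthogonal eigenbasis that starts with $\mathbf 1$, and let $m_j,\nu_j,a_j$ be the eigenvalues of $M,N,A$. Define

$$
\chi_j(r)=(r-1)^2+(r-1)m_j+r\nu_j,\qquad \omega_j=1-\frac{m_j}2-\frac{\nu_j}4 .
$$

Both roots of $\chi_j$ lie in the open unit disc exactly when the three margins $\chi_j(1)=\nu_j$, $\chi_j(-1)=4\omega_j$ and $1-\chi_j(0)=m_j$ are positive. For every scheme, averaging (3.3) gives

$$
\bar x_{t+1}=\bar x_t-\alpha\bar v_t,\qquad \bar y_{t+1}=\bar y_t+\beta\bar u_t. \tag{3.4}
$$

## 4 Theoretical Analysis

### 4.1 Convergence Rate

Let $\Sigma_x^2=\frac1{Kn}\sum_{k,i}\|\nabla_xf_i^{(k)}(z_0)\|^2$, define $\Sigma_y^2$ likewise, and put $\Sigma^2=\Sigma_x^2+\Sigma_y^2$.

**Theorem 1 (upper bound).** Let Assumption 2 hold. Consider a scheme with $0<\nu_j\le2m_j\le3$, $\omega_j>0$ and $a_j\ge0$ for all $j\ge2$. Let $m,\nu,\omega$ be the minima of $m_j,\nu_j,\omega_j$ over $j\ge2$, and set

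$$
R=\frac{\kappa^{3/2}}{\omega}+\frac{\kappa}{\sqrt\nu}+\frac1m .
$$

Take $\rho=s/(2n)$ and $s\le s_0\le n$. Suppose that either $s=n$, or

$$
n\ge64\kappa^2\quad\text{and}\quad s\ge\max\big\{\kappa,\ \kappa^{3/2}R^{-1}\sqrt{n/K}\big\}. \tag{4.1}
$$

There are absolute constants $c_1,c_2,C>0$ such that the step sizes $\alpha=c_1/(LR)$ and $\beta=c_2\kappa^{3/2}/(LR)$ give, for every $T\ge1$,

$$
\frac1T\sum_{t<T}\Psi_t\le\frac{CR\,\mathcal D}{T},\qquad \mathcal D=L\Delta+\Sigma_x^2+\kappa^{3/2}\Sigma_y^2+\frac R\kappa\Big(1-\frac{s_0}n\Big)\Sigma^2 .
$$

For an eigenvector $\phi$ scaled so that $\max_k|\phi_k|=1$, let $\theta(\phi)=(\frac1K\sum_k\phi_k^2)^{1/2}$.

**Theorem 2 (lower bound).** Let $\kappa\ge24$. Consider any scheme and any estimator with $\mathbb Eg_t=\mathbb EG(Z_t)$. This includes (3.2) with arbitrary batch sizes and $\rho$. Let $R$ be one of the following numbers, where $\omega,\nu,m>0$.

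1. $R=\kappa^{3/2}/\omega$, if $\omega=1$, or if $A=I$ and $\min_j\omega_j\le\omega\le1$.
2. $R=\theta(\phi)\kappa/\sqrt\nu$, if a common eigenvector $\phi\perp\mathbf 1$ has $\nu_j\le\nu$ and $a_j\ge\frac12$.
3. $R=1/m$, if $K\ge3$ and the vectors $(\cos\frac{2\pi k}K)_k$ and $(\sin\frac{2\pi k}K)_k$ lie in one common eigenspace, with $m_j\le m$ and $a_j\ge\frac12$.

Then for all $\epsilon\le\epsilon_0$ and all $\alpha,\beta>0$, there is a quadratic instance satisfying Assumption 2 and $\Sigma\le C_0\epsilon$ on which

$$
\mathbb E\|\nabla\Phi(\bar x_t)\|^2+\mathbb E\|\nabla\Phi(\bar x_{t+1})\|^2\ge4\epsilon^2\qquad\text{for all }0\le t\le T_\epsilon:=10^{-8}\,\frac{RL\Delta}{\epsilon^2}.
$$

On this instance, (3.1) fails for every $T\le T_\epsilon$. The numbers $\epsilon_0,C_0>0$ depend only on $L,\mu,\Delta,K$ and the relevant one of $\omega,\nu,m$.

The step sizes in Theorem 2 may depend on $\epsilon$. Its instances satisfy $\mathcal D\le2L\Delta$ once $\epsilon$ is small. Accordingly, we define the *rate* of a method as its worst-case number of rounds to reach (3.1) on instances with $\mathcal D\le2L\Delta$, under the best tuning, divided by $L\Delta/\epsilon^2$. Here $\mathcal D$ is computed with the $R$ of the corresponding upper bound. On a line or ring with $K\ge3$, we take $W=I-\frac14\mathrm{Laplacian}$, so that $\delta=\Theta(K^{-2})$.

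**Corollary 1.** Let Assumptions 1 and 2 hold, let $\kappa\ge24$, and let $\epsilon$ be sufficiently small. The following upper bounds hold for every $W$.

**(a)** The rate of DSGDA, with $\eta\in(0,1]$ also tuned, is
$$O\Big(\frac{\kappa^{3/2}}{1+\lambda_K}+\frac\kappa\delta\Big).$$
This is tight for every $W$ whose eigenvalue $\lambda_2$ has an eigenvector with $\theta=\Omega(1)$, including lines and rings. The worst rate over matrices with a given $\lambda$ is $\Theta(\kappa^{3/2}/(1-\lambda))$.

**(b)** The rates of EXTRA and exact diffusion are $O(\kappa^{3/2}+\kappa/\sqrt\delta+1/\delta)$. This is tight on rings.

**(c)** Let DSGDA use any polynomial $p(W)$ with $p(1)=1$ and $\|p(W)\|\le1$ in place of $W$, at a cost of $\deg p\ge1$ rounds. Its best rate is $O(\kappa^{3/2}+\kappa^{5/4}/\sqrt\delta)$. This is tight on lines and rings.

**(d)** The best rate over all schemes of all degrees is $O(\kappa^{3/2}+\kappa/\sqrt\delta)$. This is tight on lines and rings, and EXTRA with $\lceil(\kappa\delta)^{-1/2}\rceil$ Chebyshev rounds per iteration attains it.

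**Remark 1 (samples).** When $n\ge64\kappa^2$, the batch size $\lceil\sqrt n\rceil$ of [1] satisfies (4.1). Taking $s_0=s$ as small as (4.1) permits gives $O((\kappa^{3/2}\sqrt{n/K}+\kappa R)\mathcal D/\epsilon^2)$ samples per worker, with no full gradient. The term containing $n$ is independent of the graph and is smaller than that of DREAM by $\sqrt\kappa$. We do not claim that this sample bound is optimal.

**Remark 2 (initialization).** The terms of $\mathcal D$ other than $L\Delta$ can be removed at a cost independent of $\epsilon$. Let $\hat z$ be the saddle point of the strongly-convex-strongly-concave function $F+L\|x-x_0\|^2$. It satisfies $\Phi(\hat x)\le\Phi(x_0)$, $\nabla_yF(\hat z)=0$ and $\|\nabla_xF(\hat z)\|^2\le4L\Delta$. Restart from an accurate approximation $z'$ of $\hat z$, take $s_0=n$, and subtract from each $f_i^{(k)}$ the linear function with gradient $\nabla f_i^{(k)}(z')-\nabla F(z')$. Then $F$ is unchanged and $\mathcal D=O(L\Delta)$.

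### 4.2 Proof Sketch

The usual analysis lets the best response move $\kappa$ times as fast as $x$. We show that, summed over the whole trajectory, the dual iterates move only $O(\sqrt\kappa)$ times as fast as $\bar x$. This survives decentralization because (3.3) dissipates energy even when $\beta L$ is far larger than the spectral gap. We then bound all consensus and tracking errors by velocities.

The lower bound comes from two conflicting demands on $\beta$. If $\beta$ is small, $\bar y$ lags behind the moving best response, at a cost of $\kappa^{3/2}/(\beta L)$. If $\beta$ is large, moving local gradients pull the workers apart. Different local Hessians turn this disagreement into an error in $\nabla\Phi(\bar x)$ that is amplified by $\sqrt\kappa$, at a cost of $\sqrt\kappa\,\beta L/\nu$. The geometric mean of the two costs is $\kappa/\sqrt\nu$. Finally, locality forces $\nu=O(\ell^2\delta)$ for every scheme of degree $\ell$.

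## 5 Conclusion

The coefficient in the bound for DSGDA can be reduced exactly to its square root. Changing the communication scheme reduces it to $\kappa^{3/2}+\kappa/\sqrt\delta$, which is optimal for recursion (3.3). Further progress requires leaving this family, for example through acceleration, varying step sizes or trackers with longer memory.

## A Supplementary Materials

After dividing the losses by $L$, we assume $L=1$ and $\mu=1/\kappa$. The letter $C$ denotes absolute constants. For a sequence $w$, we write

$$|w|_T^2=\sum_{t=1}^T\mathbb E\|w_t\|^2,\qquad \partial w_t=w_t-w_{t-1}.$$

The norm $|w|_T$ excludes $t=0$. We use repeatedly that $x^2\le a^2+bx$ implies $x\le a+b$ when $a,b\ge0$.

### A.1 Proof of Theorem 1

**Lemma 1.** Let $f=f^{(k)}$ and $q=\nabla_yf$. Then

$$
\langle G^{(k)}(z')-G^{(k)}(z),z'-z\rangle\ge\frac\mu2\|z'-z\|^2+\frac14\|q(z')-q(z)\|^2-2\|x'-x\|^2 .
$$

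*Proof.* Smoothness and strong concavity give

$$
\begin{aligned}
f(x',y)&\ge f(z)+\langle\nabla_xf(z),x'-x\rangle-\tfrac12\|x'-x\|^2,\\
f(x,y')&\ge f(z')-\langle\nabla_xf(z'),x'-x\rangle-\tfrac12\|x'-x\|^2,\\
f(x,y')&\le f(z)+\langle q(z),y'-y\rangle-\tfrac12\|q(x,y')-q(z)\|^2,\\
f(x',y)&\le f(z')-\langle q(z'),y'-y\rangle-\tfrac\mu2\|y'-y\|^2 .
\end{aligned}
$$

Compare the sum of the first two lines with the sum of the last two. Then use $\|q(x,y')-q(z)\|^2\ge\frac12\|q(z')-q(z)\|^2-\|x'-x\|^2$ and $\mu\le1$. ∎

**Lemma 2.** For any stack $Z$, let $\bar q=\frac1K\sum_k\nabla_yf^{(k)}(z^{(k)})$. Then

$$
\|\bar y-y^*(\bar x)\|^2\le2\kappa^2\|\bar q\|^2+2\kappa^2\|\tilde X\|^2+\kappa\|\tilde Y\|^2 .
$$

*Proof.* Put $y^*=y^*(\bar x)$ and $q_k'=\nabla_yf^{(k)}(\bar x,y^{(k)})$. Expanding both values around $y^{(k)}$ gives

$$
f^{(k)}(\bar x,y^*)-f^{(k)}(\bar x,\bar y)\le\langle q_k',y^*-\bar y\rangle-\tfrac\mu2\|y^*-y^{(k)}\|^2+\tfrac12\|\bar y-y^{(k)}\|^2 .
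$$

The average of the left side is at least $\frac\mu2\|\bar y-y^*\|^2$. Hence
$$\mu\|\bar y-y^*\|^2\le\|\bar q'\|\,\|\bar y-y^*\|+\tfrac12\|\tilde Y\|^2 .$$
Young's inequality and $\|\bar q'\|\le\|\bar q\|+\|\tilde X\|$ complete the proof. ∎

**Lemma 3.** Let $0<\nu\le2m\le3$, $\omega=1-m/2-\nu/4>0$ and $a\in[0,1]$. Suppose that scalar sequences satisfy $z_0=d_0=0$, $d_t=\partial z_t$ and $d_{t+1}=(1-m)d_t-\nu z_t-aw_t$. Then

$$
\sum_{t=1}^Td_tw_t+\frac{m\omega}2|d|_T^2\le4w_0^2+\frac{26}\omega|w|_T^2, \tag{A.1}
$$

$$
|z|_T\le\frac8{\sqrt\nu}|d|_T+\frac1\nu|w|_T. \tag{A.2}
$$

*Proof of (A.1).* The solution is proportional to $a$, and $a^2\le a\le1$, so it suffices to treat $a=1$. Set $w_t=0$ for $t>T$. All three stability margins are positive, so the solution decays geometrically.

In this part, norms and inner products run over all $t\ge0$. Put $p_t=d_{t+1}-d_t$, so that $p+md+\nu z=-w$. Summation by parts gives

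$$\langle d,p\rangle=-\tfrac12\|p\|^2,\qquad\langle z,d\rangle=\tfrac12\|d\|^2,\qquad\langle z,p\rangle=-\|d\|^2 .$$

With $b=1-m/2\in[\frac14,1]$, it follows that

$$
\langle d,w\rangle=\tfrac12\|p\|^2-(m+\tfrac\nu2)\|d\|^2,\qquad J:=-\langle p,w\rangle=b\|p\|^2-\nu\|d\|^2 .
$$

Eliminating $\|p\|^2$ yields $\langle d,w\rangle+\frac{m\omega}b\|d\|^2=\frac J{2b}$.

Since $p_0=-w_0$, we have $J\le w_0^2+|w|_T\|p\|$. The formula for $J$ then gives $\|p\|\le2\sqrt\nu\|d\|+2|w_0|+4|w|_T$. Therefore

$$
\langle d,w\rangle+m\omega\|d\|^2\le4w_0^2+10|w|_T^2+4\sqrt{2m}\,\|d\|\,|w|_T .
$$

The last term is at most $\frac{m\omega}2\|d\|^2+\frac{16}\omega|w|_T^2$, which proves (A.1).

*Proof of (A.2).* Extend the sequences by zero to negative times. For $i\le T$,
$$2\sum_{t\le i}z_td_t=z_i^2+\sum_{t\le i}d_t^2 .$$
Thus these sums are nonnegative, and $z_i^2\le2|z|_T|d|_T$. Multiply the recursion by $z_t$ and sum over $t<i$. Using $-2z_{i-1}d_i=z_{i-1}^2-z_i^2+d_i^2$, we obtain

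$$
\nu\sum_{t<i}z_t^2\le|d|_T^2+|z|_T|w|_T+\tfrac12(z_{i-1}^2-z_i^2).
$$

Average this over $T-h<i\le T$, where $h=\lceil\nu^{-1/2}\rceil$. The last term telescopes, and each sum on the left omits at most $h$ terms of $|z|_T^2$. Hence

$$
\nu|z|_T^2\le|d|_T^2+|z|_T|w|_T+(h^{-1}+2\nu h)|z|_T|d|_T .
$$

Since $h^{-1}+2\nu h\le7\sqrt\nu$, (A.2) follows. ∎

**Lemma 4.** Let $\rho=s/(2n)$, $s_0\ge s$ and $n\ge2$. Put $e_t=g_t-G(Z_t)$, $D=|d|_T$, $\tau_0^2=(1-s_0/n)\Sigma^2$ and $\Xi^2=(8D^2+3\tau_0^2)/s$. Then

$$
|\partial e|_T^2\le2\Xi^2,\qquad\Big|\sum_{t=1}^T\mathbb E\langle d_t,\partial e_t\rangle\Big|\le\sqrt\rho\,D\,\Xi,\qquad\sum_{t=0}^T\mathbb E\|\bar e_t\|^2\le\frac{\Xi^2}{\rho K}.
$$

*Proof.* Let $D_t^2=\mathbb E\|d_t\|^2$ and
$$\tau_t^2=\frac1{Kn}\sum_{k,i}\mathbb E\|G_i^{(k)}(z_t^{(k)})-h_{i,t}^{(k)}\|^2,$$
which agrees with the stated $\tau_0$. The batch $S_t$ is independent of $Z_t$ and of the old table. Hence
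$$\tau_t\le\sqrt{1-2\rho}\,(\tau_{t-1}+D_t)\le(1-\rho)(\tau_{t-1}+D_t).$$
Young's convolution inequality gives $(\sum_{t=0}^T\tau_t^2)^{1/2}\le\tau_0/\sqrt\rho+D/\rho$.

By (3.2), $e_t=(1-\rho)e_{t-1}+\xi_t$, with $\xi_0=e_0$. Given the past, the vectors $\xi_t^{(k)}$ are centered and independent across workers. The variance formula for sampling without replacement gives
$$\mathbb E\|\xi_0\|^2\le2\tau_0^2/s,\qquad\mathbb E\|\xi_t\|^2\le(D_t+\rho\tau_{t-1})^2/s\quad(t\ge1).$$
Thus $\sum_{t=0}^T\mathbb E\|\xi_t\|^2\le\Xi^2$. By orthogonality, $\sum_{t=0}^T\mathbb E\|e_t\|^2\le\Xi^2/\rho$, and independence divides this bound by $K$ for $\bar e_t$.

Finally, $\partial e_t=\xi_t-\rho e_{t-1}$, and both $d_t$ and $e_{t-1}$ are determined before $S_t$ is drawn. This gives the first two claims. ∎

**Proof of Theorem 1.** If $s=n$, then $e_t=0$ and $\tau_0=0$, and we put $\Xi=0$ below. Otherwise we use Lemma 4 and (4.1). We will choose $c_1\le c_2\le1/12$. Let $q_t=(\nabla_yf^{(k)}(z_t^{(k)}))_k$ and define

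$$
P=\sum_{t<T}\mathbb E\|\bar v_t\|^2,\qquad\mathcal E=\mu D^2+|\partial q|_T^2+|\partial\tilde X|_T^2,\qquad\mathcal E_0=\alpha\Sigma_x^2+\beta\Sigma_y^2+\mu\tau_0^2 .
$$

*Step 1: velocities.* Smoothness and Lemma 4 give $|\partial v|_T^2\le2D^2+4\Xi^2$ and $|\partial u|_T^2\le2|\partial q|_T^2+4\Xi^2$. From $s\ge\kappa$ and $n\ge64\kappa^2$, we get

$$
\mu|\partial v|_T^2+|\partial u|_T^2\le C(\mathcal E+\mathcal E_0),\qquad\sqrt\rho\,D\,\Xi\le\tfrac\mu4(D^2+\tau_0^2). \tag{A.3}
$$

Apply (A.1) to every coordinate of every eigencomponent $j\ge2$ of (3.3), with $w=\Gamma\partial g$, and divide by the step size of that coordinate. Since $m_j+\omega_j\ge1$, we have
$$m_j\omega_j\ge\tfrac12\min\{m_j,\omega_j\}\ge\frac1{2R}.$$
For $j=1$, the recursion is $d_{t+1}=d_t-w_t$, and squaring it gives $\sum_{t\le T}d_tw_t\le\frac12\sum_{t\le T}w_t^2$. Adding these inequalities and taking expectations,

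$$
\sum_{t=1}^T\mathbb E\langle d_t,\partial g_t\rangle+\frac{|\partial\tilde X|_T^2}{4c_1}\le4\mathcal E_0+\frac{26}\omega\big(\alpha|\partial v|_T^2+\beta|\partial u|_T^2\big).
$$

By (3.4), $|\partial X|_T^2=|\partial\tilde X|_T^2+\alpha^2P$. Lemmas 1 and 4, together with (A.3), show that the left side is at least $\frac14\mathcal E-2\alpha^2P-\frac14\mathcal E_0$. Since $\alpha/\omega\le c_2\mu$ and $\beta/\omega\le c_2$, the right side is at most $Cc_2\mathcal E+C\mathcal E_0$. We fix $c_2$ so that $Cc_2\le1/8$, and obtain

$$
\mathcal E\le16\alpha^2P+C\mathcal E_0. \tag{A.4}
$$

*Step 2: tracking error.* Let

$$\mathcal T=\sum_{t<T}\mathbb E\big(\|\bar y_t-y^*(\bar x_t)\|^2+\|\bar v_t-\nabla\Phi(\bar x_t)\|^2\big).$$

Smoothness gives $\|\bar v_t-\nabla\Phi(\bar x_t)\|\le\|\bar e_t\|+\|\tilde Z_t\|+\|\bar y_t-y^*(\bar x_t)\|$. By (3.4), $\|\bar q_t\|\le\|d_{t+1}\|/\beta+\|\bar e_t\|$. Lemmas 2 and 4 therefore give

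$$
\mathcal T\le C\Big(\frac{\kappa^2D^2}{\beta^2}+\frac{\kappa^2\Xi^2}{\rho K}+\kappa^2|\tilde X|_T^2+\kappa|\tilde Y|_T^2\Big).
$$

The first term equals $R^2\mu D^2/c_2^2$. By (4.1), the second is at most $2R^2\mu(8D^2+3\tau_0^2)$. For the last two, (A.2) and $1/\nu\le R^2/\kappa^2$ give

$$
\kappa^2|\tilde X|_T^2\le CR^2\big(|\partial\tilde X|_T^2+\mu^2|\partial v|_T^2\big),\qquad\kappa|\tilde Y|_T^2\le CR^2\big(\mu D^2+|\partial u|_T^2\big).
$$

With (A.3) and (A.4), this yields

$$
\mathcal T\le C'(c_1^2P+R^2\mathcal E_0), \tag{A.5}
$$

where the absolute constant $C'$ does not depend on $c_1$.

*Step 3: descent.* Since $\alpha\le1/(2\kappa)$, the smoothness of $\Phi$ gives

$$
\Phi(\bar x_{t+1})\le\Phi(\bar x_t)-\tfrac\alpha2\|\nabla\Phi(\bar x_t)\|^2+\tfrac\alpha2\|\bar v_t-\nabla\Phi(\bar x_t)\|^2 .
$$

Hence $\sum_{t<T}\mathbb E\|\nabla\Phi(\bar x_t)\|^2\le2\Delta/\alpha+\mathcal T$ and $P\le4\Delta/\alpha+4\mathcal T$. Choose $c_1$ so that $8C'c_1^2\le1$. Then (A.5) gives $\mathcal T\le\Delta/\alpha+2C'R^2\mathcal E_0$. We conclude that
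$$\sum_{t<T}\Psi_t\le C(R\Delta+R^2\mathcal E_0)\le CR\,\mathcal D.\qquad∎$$

### A.2 Proof of Theorem 2

Call quadratic forms $f^{(1)},\dots,f^{(K)}$ *admissible* if they are $1$-smooth and $\mu$-strongly concave in $y$, and if $\Phi\ge0$. All samples on worker $k$ will equal $f^{(k)}$.

Let $\chi(r)=(r-1)^2I+(r-1)M+rN$. A *mode* is a pair $(r,Z)$, possibly complex, such that $r\ne1$, $A\tilde Z=a\tilde Z$ for some $a\ge\frac12$, and

$$
\chi(r)Z=(1-r)\Gamma A\,G(Z). \tag{A.6}
$$

Then $r^tZ$ solves (3.3) with exact gradients for $t\ge1$. In a coordinate where $Z$ and $G(Z)$ are both consensual, (A.6) reduces to $(1-r)Z=\Gamma G(Z)$. For complex $x$, we put $\Phi(x)=\Phi(\operatorname{Re}x)+\Phi(\operatorname{Im}x)$.

The algorithm must start in consensus, so in general it cannot start on a mode. The next lemma removes this difficulty without any stability assumption.

**Lemma 5.** Given admissible forms and a mode, put
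$$\mathcal B=\|\overline{G(Z)}\|+\|\tilde Z\|+(1+|r|)\|\Gamma^{-1}\tilde Z\|.$$
There is a $1$-smooth, $\mu$-strongly concave quadratic instance with initial gap $\Phi(\bar x)$ and $\Sigma\le C\mathcal B$, whose primal function $\Phi_*$ satisfies

$$
\mathbb E\|\nabla\Phi_*(\bar x_t)\|^2+\mathbb E\|\nabla\Phi_*(\bar x_{t+1})\|^2\ge\tfrac12|r|^{2t}\|\nabla\Phi(\bar x)\|^2\qquad(t\ge0).
$$

*Proof.* Let $Z'$ solve the exact-gradient recursion for $t\ge1$, with $Z_0'=0$ and $Z_1'=\tilde Z$. Then $Z''_t=r^tZ-Z'_{t+1}$ solves the same recursion, and $Z_0''=\bar Z$ is consensual.

Averaging (A.6) gives $(1-r)\bar Z=\Gamma\overline{G(Z)}$. Also, $Z_2'=(2I-M-N)\tilde Z-\Gamma AG(\tilde Z)$. Therefore $Z'_1-Z_0'=-\Gamma Ag'$ and $Z''_1-Z''_0=-\Gamma Ag''$, where

$$
g'=-a^{-1}\Gamma^{-1}\tilde Z,\qquad g''=\overline{G(Z)}-G(\tilde Z)+a^{-1}\Gamma^{-1}\big((2-r)I-M-N\big)\tilde Z .
$$

Both $g'-G(Z_0')$ and $g''-G(Z_0'')$ have mean zero. We can thus add linear terms that sum to zero over the workers and make the initial signed gradient equal to $g'$, or to $g''$. These terms leave $\Phi$ unchanged and cancel from $\mathbb E(g_t-g_{t-1})$ for $t\ge1$. Since gradients are affine and the estimator is unbiased, the expected trajectories on the two resulting instances are $Z'$ and $Z''$.

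Take the direct sum of these instances, with separate blocks for real and imaginary parts. Its initial gap is $\Phi(\bar x)$, and $\Sigma^2=\|g'\|^2+\|g''\|^2\le C\mathcal B^2$. Finally,
$$\nabla\Phi(\bar x''_t)+\nabla\Phi(\bar x'_{t+1})=r^t\nabla\Phi(\bar x),$$
and Jensen's inequality gives the claim. ∎

**Proof of Theorem 2.** Put $\varsigma=1/(2T_\epsilon)$, which tends to zero with $\epsilon$. In this proof, $O(\cdot)$ and "small $\varsigma$" may depend on $\kappa,K,\omega,\nu,m$. They never depend on $\alpha$, on $\beta$ or otherwise on the scheme. In parts 2 and 3, we set $\omega=1$.

It suffices to find admissible forms and a mode for which $\gamma:=|r|\,\|\nabla\Phi(\bar x)\|$ is positive and

$$
|r|\ge1-\varsigma,\qquad\mathcal B=O(\gamma),\qquad\varsigma\,\Phi(\bar x)\le10^5\gamma^2/R. \tag{A.7}
$$

Indeed, scale $Z$ so that $\gamma=6\epsilon$. Then $\Phi(\bar x)\le\Delta/2$. For $1\le t\le T_\epsilon$ we have $|r|^{t-1}\ge\frac12$, so the bound in Lemma 5 exceeds $4\epsilon^2$. Add one more coordinate, with loss $x^2/2$ and initial value $2\epsilon$. The gap remains at most $\Delta$ for small $\epsilon$, and the squared gradient at $t=0$ is now at least $4\epsilon^2$. Pairing the later iterations gives $\sum_{t<T}\Psi_t\ge2\epsilon^2T$ for every $T\le T_\epsilon$.

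We verify (A.7) in six cases. Unless a formula depends on $k$, all workers have the same function and the same point.

**Case 1: $\alpha\le16/R$ (slow descent).** Take $f=\frac h2x^2-\frac\mu2y^2$ with $h=\varsigma R/16$. Then $z=(1,0)$ and $r=1-\alpha h\ge1-\varsigma$ form a mode. We have $\gamma\ge h/2$, $\mathcal B=h$ and $\varsigma\Phi(\bar x)=8h^2/R$, so (A.7) holds.

From now on, $\alpha>16/R$.

**Case 2: $\alpha\ge12\beta\mu$ (divergence).** Take $f=-\frac14x^2+\sqrt\mu\,xy-\frac\mu2y^2$, for which $\Phi=x^2/4$. The function
$$u\mapsto\frac u\alpha+\frac{\beta\mu}{u+\beta\mu}$$
equals $1$ at $u=0$ and is at most $\frac12$ at $u=\alpha/4$. Choose $u>0$ where it equals $\frac12$. Then $r=1+u$, $x=1$ and $y=\beta\sqrt\mu/(u+\beta\mu)\le\sqrt\kappa$ form a mode. Here $\gamma\ge\frac12$, while $\mathcal B$ and $\Phi(\bar x)$ are $O(1)$. So (A.7) holds for small $\varsigma$.

From now on, $\alpha<12\beta\mu\le\beta/2$.

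**Case 3: $\beta\ge8\omega$ (oscillation).** Suppose first that $A=I$, and let $H(r)=\chi(r)/(1-r)$. The smallest eigenvalue of $H(-1)$ is at most $2\omega\le\beta/4$. For $r\le-1$, every eigenvalue of $H(r)$ is at least $|r|-5$. Hence there is $r\le-1$ with
$$\lambda_{\min}(H(r))=\beta/4,\qquad|r|\le5+\beta/4 .$$
Let $\psi$ be a corresponding eigenvector with $\sum_k\psi_k^2=1$, and put

$$
X=\tfrac\alpha8\big(H(r)-\tfrac\alpha4I\big)^{-1}(\psi_k^2)_k,\qquad f^{(k)}=\tfrac18x^2+\tfrac18\psi_kxy-\tfrac12\big(\tfrac14+\tfrac18X_k\big)y^2 .
$$

Since $H(r)-\frac\alpha4I\succeq\frac\beta8I$, we have $|X_k|\le\alpha/\beta\le\frac12$. The forms are therefore admissible, and $\Phi=\frac h2x^2$ with $h\in[\frac14,\frac13]$.

At $z^{(k)}=(X_k,\psi_k)$, the signed gradient is $(X_k/4+\psi_k^2/8,\ \psi_k/4)$, so (A.6) holds. Moreover,
$$\bar x=\frac{\alpha}{8K(1-r-\alpha/4)}\ge\frac\alpha{16K|r|},$$
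which gives $\gamma\ge1/(4KR)$. Also $\Phi(\bar x)\le1$ and $\|\Gamma^{-1}Z\|\le2/\beta$, so $\mathcal B=O(1)$. Thus (A.7) holds for small $\varsigma$.

If $A\ne I$, then $\omega=1$. We carry out the same construction for a single worker, with $M=N=0$ and $A=1$, and give its function and point to all workers.

From now on, $\beta<8\omega$. In particular, $\alpha,\beta\in[1/R,8]$ and $\alpha<4$. Case 4 below completes part 1, Cases 4 and 5 complete part 2, and Case 6 completes part 3.

**Case 4: $\beta\le8\kappa^{3/2}/R$ (the average lags).** Let $r=1-\varsigma$, $\sigma^2=\kappa/48$ and

$$
f=\frac h2x_1^2+\frac\varsigma{2\alpha}x_2^2+\frac14x_2(y_1-y_2)-\frac\mu2(y_1-\sigma x_1)^2-\mu(y_2-\sigma x_1)^2 .
$$

Choose

$$
\zeta=\frac{3\beta\mu}{2\varsigma},\qquad h=\frac\varsigma\alpha-\frac1{16(\zeta-1)},\qquad(x_1,x_2,y_1,y_2)=\Big(\frac{\zeta-1}\sigma,\,-2\mu,\,\zeta,\,\zeta\Big).
$$

At this point, $\nabla_xf=\varsigma x/\alpha$ and $-\nabla_yf=(\frac{3\mu}2,\frac{3\mu}2)=\varsigma y/\beta$. So it is a mode.

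For small $\varsigma$ we have $\zeta\ge2$, and hence $\frac1{16(\zeta-1)}\le\frac\varsigma{12\beta\mu}<\frac\varsigma\alpha$. Thus $0<h\le\varsigma/\alpha$. The Hessian has norm at most $\frac{\sqrt2}4+3\mu+\frac1{16}+O(\varsigma)<1$, and

$$
\Phi=\frac h2x_1^2+\frac12\Big(\frac\varsigma\alpha+\frac{3\kappa}{32}\Big)x_2^2 .
$$

The form is therefore admissible. We have $\gamma\ge3/32$, $\mathcal B=O(1)$ and

$$\varsigma\Phi(\bar x)\le\frac{54\beta^2}{\alpha\kappa^3}+O(\varsigma)\le\frac{217}R,$$

which gives (A.7).

**Case 5: part 2 with $\beta>8\kappa^{3/2}/R$ (the workers disagree).** Let $r=1-\varsigma$, $\max_k|\phi_k|=1$ and $\theta=\theta(\phi)\ge K^{-1/2}$. Take

$$
f^{(k)}=\frac{h_k}2x_1^2+\frac\varsigma{2\alpha}x_2^2+b\phi_kx_1y_1+b_k'x_1y_2+\frac14x_2y_2-\frac18\big(y_1+\sqrt\mu\,\phi_ky_2\big)^2-\frac\mu2\|y\|^2 .
$$

With $\zeta=24\nu/(\varsigma\beta)$, the coefficients are

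$$
b=\frac1\zeta\Big(\frac14+\mu-\frac{\chi_j(r)}{\varsigma\beta a_j}\Big),\qquad h_k=\frac\varsigma\alpha-\frac{b\phi_k^2}\zeta,\qquad b_k'=\frac{\sqrt\mu\,(\phi_k^2-\theta^2)}{4\zeta}.
$$

At $z^{(k)}=(\zeta,\ \sqrt\mu\,\theta^2,\ \phi_k,\ 0)$, differentiation gives

$$
\nabla_xf^{(k)}=\frac\varsigma\alpha x,\qquad-\nabla_yf^{(k)}=\Big(\frac{\chi_j(r)}{\varsigma\beta a_j}\phi_k,\ 0\Big),
$$

so (A.6) holds.

We next check admissibility. Since $\chi_j(r)=\nu_j+O(\varsigma)$ and $0\le\nu_j\le\nu$, we have $-\frac18\le b\le O(\varsigma)$ for small $\varsigma$. Thus $h_k$ and $b_k'$ are $O(\varsigma)$, and $h_k\ge\varsigma/\alpha-O(\varsigma^2)>0$. Each Hessian has norm at most $\frac14+\frac{1+\mu}4+\mu+O(\varsigma)<1$. Both $\phi$ and $b'$ have mean zero, so

$$
\Phi=\frac{\bar h}2x_1^2+\frac12\Big(\frac\varsigma\alpha+\frac\kappa{16+4\theta^2}\Big)x_2^2\ge0 .
$$

It follows that $\gamma\ge\theta^2\sqrt\kappa/40$ and $\mathcal B=O(1)$. From $\nu=\theta^2\kappa^2/R^2$ and the lower bound on $\beta$, we get $\varsigma\zeta\le3\theta^2\sqrt\kappa/R$. Hence

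$$
\varsigma\Phi(\bar x)\le\frac{(\varsigma\zeta)^2}{2\alpha}+\frac{\theta^2\varsigma\zeta}{16}+O(\varsigma)\le\frac{\theta^4\kappa}R,
$$

which gives (A.7).

**Case 6: part 3 (insufficient damping).** Here $16m<\alpha<4$. Let $\phi_k=(\cos\frac{2\pi k}K,\sin\frac{2\pi k}K)$. For $x_1\in\mathbb R^2$ and $0<b\le\frac14$, take

$$
f^{(k)}=\tfrac14\|x_1\|^2-\tfrac38\langle\phi_k,x_1\rangle^2+\tfrac14x_2^2+bx_2\langle\phi_k,x_1\rangle-\tfrac\mu2y^2 .
$$

The averages of $\phi_k$ and $\phi_k\phi_k^\top$ are $0$ and $I/2$. So $\Phi=\frac1{16}\|x_1\|^2+\frac14x_2^2$, and the forms are admissible. Consider the cubic equation

$$
\big[\chi_j(r)+\tfrac14\alpha a_j(1-r)\big]\big(1-r-\tfrac\alpha2\big)=\alpha^2a_jb^2(1-r).
$$

The square bracket is a monic quadratic with constant term $1-m_j+\alpha a_j/4\ge1+m$. Thus, at $b=0$, some root has modulus at least $\sqrt{1+m}$. The parameters $(\alpha,m_j,\nu_j,a_j)$ lie in a compact set, and the roots depend continuously on the coefficients. We can therefore fix $b>0$, depending only on $m$, so that some root satisfies $1<|r|=O(1)$.

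Put $\zeta=\alpha b/(1-r-\alpha/2)$. The denominator is nonzero because $|1-\alpha/2|<1$, and $1/|\zeta|=O(1)$. At $z^{(k)}=(\phi_k,\zeta,0)$, the signed gradient is $((b\zeta-\frac14)\phi_k,\ \zeta/2+b,\ 0)$. The definition of $\zeta$ and the cubic equation give (A.6). Finally, $\gamma\ge|\zeta|/2$, $\Phi(\bar x)=|\zeta|^2/4$ and $\mathcal B=O(1+|\zeta|)$. So (A.7) holds for small $\varsigma$. ∎

### A.3 Proof of Corollary 1

On a line or ring, the eigenvalues of $W$ are $(1+\cos\vartheta)/2$, with $\vartheta=\pi i/K$ or $\vartheta=2\pi i/K$ respectively, for $0\le i<K$. The eigenvalue $\lambda_2$ has a cosine eigenvector with $\theta\ge1/\sqrt2$.

**(a)** For $\eta=\frac12$,

$$
m_j=\tfrac12(1-\lambda_j)(2+\lambda_j),\qquad\nu_j=\tfrac12(1-\lambda_j)^2,\qquad\omega_j=\tfrac18(1+\lambda_j)(3+\lambda_j).
$$

These satisfy the hypotheses of Theorem 1, which gives the upper bound. For every $\eta\in(0,1]$, we have $\omega_K\le(1+\lambda_K)/2$ and $\nu_2\le\delta^2$. Parts 1 and 2 of Theorem 2 give the lower bound uniformly in $\eta$.

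For the last claim, note that $1+\lambda_K$ and $\delta$ are both at least $1-\lambda$. The nonnegative two-worker matrix with eigenvalues $1$ and $-\lambda$ attains the resulting bound.

**(b)** Here $m_j=\nu_j=(1-\lambda_j)/2$ and $\omega_j\ge\frac14$, so Theorem 1 applies. On a ring $a_2\ge\frac12$, so all three parts of Theorem 2 apply.

**Upper bounds in (c) and (d).** Let $\mathsf T_\ell$ be the Chebyshev polynomial of degree $\ell$. Let $\iota$ be the increasing affine map from $[-1,1-\delta]$ onto $[-1,1]$, and put

$$p(t)=\frac{1+\mathsf T_\ell(\iota(t))}{1+\mathsf T_\ell(\iota(1))}.$$

Since $\iota(1)\ge1+\delta$, we have $\mathsf T_\ell(\iota(1))\ge1+\ell^2\delta$. Thus $p(W)\succeq0$, and its gap $\delta'$ satisfies $1/\delta'\le1+2/(\ell^2\delta)$.

For DSGDA, take $\ell=\lceil\kappa^{-1/4}\delta^{-1/2}\rceil$, so that $1/\delta'\le3\sqrt\kappa$. For EXTRA, take $\ell=\lceil(\kappa\delta)^{-1/2}\rceil$, so that $1/\delta'\le3\kappa$. In both cases $R=O(\kappa^{3/2})$, and multiplying by $\ell$ gives the stated rates.

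**Lower bounds in (c) and (d).** Suppose that one iteration costs $\ell$ rounds. Part 1 of Theorem 2 gives the rate $\Omega(\ell\kappa^{3/2})$, which proves both claims if $\ell>K/20$.

Now let $\ell\le K/20$, and let $p$ have degree at most $\ell$. Then $\hat p(\vartheta)=p((1+\cos\vartheta)/2)$ is an even trigonometric polynomial of degree at most $\ell$. It is bounded by $\|p(W)\|$ on a set that comes within $\pi/K$ of every angle. Bernstein's inequality $\|\hat p'\|_\infty\le\ell\|\hat p\|_\infty$ therefore gives $\|\hat p\|_\infty\le2\|p(W)\|$. It also gives $\|\hat p''\|_\infty\le\ell^2\|\hat p\|_\infty$. Since $\hat p'(0)=0$,

$$
|p(\lambda_2)-p(1)|\le40\,\|p(W)\|\,\ell^2/K^2 .
$$

For DSGDA with $p(W)$, this gives $\sqrt{\nu_2}\le40\ell^2/K^2$. By parts 1 and 2 of Theorem 2, its rate is
$$\Omega(\ell\kappa^{3/2}+\kappa K^2/\ell)=\Omega(\kappa^{3/2}+\kappa^{5/4}K).$$

For an arbitrary scheme of degree $\ell$, the same estimate gives $a_2\ge0.9$ and $\nu_2\le160\ell^2/K^2$. Its rate is therefore $\Omega(\ell\kappa^{3/2}+\kappa K)$. Since $K=\Theta(\delta^{-1/2})$, both claims follow. ∎
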